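\documentclass[10pt,final,leqno]{siamltex}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algorithmicx}
\usepackage{algpseudocode}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spann}{\operatorname{span}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\norm}[1]{\|#1\|}

\title{The Sharp Backward-Error Threshold \\ for Spectrum Slicing Without Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Eigensolvers such as FEAST assign adjacent intervals of the spectrum to processors that do not communicate. Vectors from different intervals can then fail to be orthogonal. This paper determines how accurately the processors must know the matrix to prevent this, with no assumption on spectral gaps.

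Two processors share a random seed. Each knows an $n\times n$ Hermitian matrix up to a worst-case error of norm $\delta$, which may depend on the seed. They may divide the invariant subspace within $\tau$ of their break point in any way, and at most $e$ eigenvalues lie below the break point plus $2\tau$. We prove that the largest $\delta$ for which they can return complementary, nearly orthogonal slices with constant probability on every such matrix is
\[
\tau\big/\min\{e,(en)^{1/4}\},
\]
up to absolute constants. Methods that return invariant subspaces need $\delta=O(\tau/e)$. A cut at a random point is therefore optimal when $n\ge e^3$, but it loses a factor $\sqrt n$ when $e$ is proportional to $n$. The threshold is attained by turning an approximate spectral projector into an exact projector with a shared random block. Above the threshold, every method fails on some matrix with probability at least $1-\exp(-cn\delta^2/\tau^2)$, even if all eigenvalues are known exactly. The results concern accuracy, not operation counts.
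\end{abstract}

\begin{keywords}
spectrum slicing, FEAST, spectral projection, loss of orthogonality, randomized algorithms, lower bounds
\end{keywords}

\begin{AMS}
65F15, 15A18, 68W20, 60B20
\end{AMS}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{SPECTRUM SLICING WITHOUT COMMUNICATION}{SPECTRUM SLICING WITHOUT COMMUNICATION}

\section{Introduction}

A standard way to compute many eigenpairs of a large Hermitian matrix is to divide the spectrum into intervals and give each interval to its own processor. This is the outermost level of parallelism in the FEAST algorithm~\cite{polizzi}. Tang and Polizzi~\cite{tang-polizzi} analyzed FEAST on one interval as a subspace iteration and showed that it tolerates inexact linear solves. Their theory does not say whether the answers from different intervals fit together.

Often they do not. Kr\"amer et al.~\cite{kramer} placed a break point inside a cluster of 99 eigenvalues. They observed inner products below $10^{-13}$ within each interval and of $4.7\times10^{-4}$ across the two, and they listed a guarantee of orthogonality across intervals among their open questions. Tang and Polizzi observed the same effect and proposed taking the whole cluster from one of the two intervals. That remedy requires the cluster to end somewhere. If the eigenvalues near the break point form a chain with spacing below the solver error, there is no safe place to cut. This paper asks how much error independent processors can tolerate when they may use any method at all.

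The general guarantee that we know of comes from cutting at a random point. If $e$ eigenvalues lie in a window of width $\tau$, a random point of the window is likely to be at distance about $\tau/e$ or more from all of them. Errors of order $\tau/e$ are then harmless by the Davis--Kahan theorem~\cite{davis-kahan}. Random cuts are used in spectral divide-and-conquer~\cite{bdd,banks}, and shared random thresholds are a known way to make separate computations agree~\cite{ilps,ta-shma}. Practical slicing codes exchange Ritz values and residual norms to validate their slices~\cite{sislice}. For tridiagonal matrices, the MRRR algorithm~\cite{dhillon-parlett} computes orthogonal eigenvectors independently, but it uses high relative accuracy, which a normwise error bound does not provide.

We show that the true threshold is $\tau/\min\{e,(en)^{1/4}\}$, where $n$ is the dimension and $e$ bounds the number of eigenvalues below or near the break point. When $e$ is proportional to $n$, the processors tolerate errors of order $\tau/\sqrt n$, although such errors can mix $\sqrt n$ consecutive eigenvectors. The method that achieves this stays close to FEAST. Where the spectrum is dense, both processors filter the same random block and keep its whole span, instead of sorting Ritz vectors by their Ritz values.

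The matching lower bound holds for every method, whatever its cost. It shows that every rule for cutting the spectrum breaks down close to a typical matrix with a certain fixed spectrum. The obstruction is topological, and the distance to it depends on the eigenvalues far from the break point. We are not aware of an earlier lower bound for this problem, or of an earlier gap-free guarantee for worst-case errors beyond $\tau/e$.

Several ingredients have a history. The projectors that we call cuts are finite-dimensional versions of the spectral sections of Melrose and Piazza~\cite{melrose-piazza}, whose existence is also a topological question. The characteristic class computation in Lemma~\ref{lem:topology} is familiar from maps of projective spaces into Grassmannians~\cite{tango}. Placing a test family at random so that a Lipschitz function is nearly constant on it is Milman's method; see~\cite{gromov-milman}. Lemma~\ref{lem:section} concerns random sections of ellipsoids, and the last step of its proof follows~\cite{hmt,hknpu}.

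\section{Overview}
\label{sec:overview}

All matrices are over $\F=\mathbb R$ or $\F=\mathbb C$, and every result holds for both fields. Unmarked norms are $2$-norms. For a Hermitian matrix $X$, we write $P_X(J)$ for its spectral projector on an interval $J$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

Place the break point at $0$, and fix an overlap $\tau>0$ and integers $1\le e\le n$. Let $\cM(n,e)$ be the set of $n\times n$ Hermitian matrices with at most $e$ eigenvalues, counting multiplicities, in $(-\infty,2\tau)$. The choice $e=n$ imposes no condition.

A \emph{slicing method} is a pair of Borel maps $\Pi_-$ and $\Pi_+$. Each takes a Hermitian matrix and a random seed and returns an orthogonal projector. The seed is the same for both maps and is omitted from the notation. The left processor sees a Hermitian matrix $A_1$ and returns the range of $\Pi_-(A_1)$. The right processor sees $A_2$ and returns the range of $\Pi_+(A_2)$. The \emph{loss} of the method is the random variable
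\begin{equation}
\label{eqn:loss}
\omega(A,\delta)=\sup\big\{\norm{\Pi_-(A_1)+\Pi_+(A_2)-I}:\ \norm{A_1-A}\le\delta,\ \norm{A_2-A}\le\delta\big\}.
\end{equation}
Such suprema are measurable once the probability space is completed.

Let $Q_-$ and $Q_+$ be orthonormal bases of the two ranges. If the norm in (\ref{eqn:loss}) is less than $1$, then $Q_-$ and $Q_+$ have $n$ columns in total, and the norm equals $\norm{Q_-^*Q_+}$. A small loss thus means that no vector is missing, none is duplicated, and the slices are nearly orthogonal. The supremum is taken after the seed is drawn, because the error of a solver depends on its right-hand sides.

The slices must also lie on the correct sides of the break point. We say that the method \emph{succeeds at} $(A,\delta)$ if $\omega(A,\delta)\le1/5$ and, for all Hermitian $X$ with $\norm{X-A}\le\delta$,
\begin{equation}
\label{eqn:leak}
\norm{\Pi_-(X)\,P_X([\tau,\infty))}\le\tfrac15,\qquad
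\norm{\Pi_+(X)\,P_X((-\infty,-\tau])}\le\tfrac15 .
\end{equation}
This weak requirement is all that the lower bound uses. Our method satisfies a stronger one. Call an orthogonal projector $\Pi$ a \emph{cut} of $X$ if
\[
P_X((-\infty,-\tau])\ \le\ \Pi\ \le\ P_X((-\infty,\tau)).
\]
If $\Pi_-(X)$ is a cut of $X$ and $\Pi_+=I-\Pi_-$, then both norms in (\ref{eqn:leak}) are zero.

\begin{theorem}
\label{thm:main}
Let $\kappa=\min\{e,(en)^{1/4}\}$.
\begin{enumerate}
\item There is a slicing method, depending only on $n$, $e$ and $\tau$, such that $\Pi_-(X)$ is always a cut of $X$, $\Pi_+=I-\Pi_-$, and
\[
\Ex\,\omega(A,\delta)\le C\kappa\,\delta/\tau
\qquad\hbox{for all $A\in\cM(n,e)$ and all $\delta>0$.}
\]
\item For every slicing method and every $\delta\ge C\tau/\kappa$, there is a matrix $A\in\cM(n,e)$ such that the method succeeds at $(A,\delta)$ with probability at most $\exp(-cn\delta^2/\tau^2)$. The eigenvalues of $A$ depend only on $n$, $e$ and $\tau$.
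\end{enumerate}
\end{theorem}

By Markov's inequality, the method of Part~1 succeeds with probability at least $0.99$ when $\delta\le c\tau/\kappa$. Since $\kappa\le\sqrt n$, the probability in Part~2 is at most $0.01$ once $C$ is large. Hence $\tau/\kappa$ is the threshold. It also follows that, up to a constant, $\kappa$ is the smallest factor for which a bound like that of Part~1 can hold for all $\delta$. Table~\ref{table:regimes} summarizes the regimes.

\begin{table}[h]
\begin{center}
\begin{tabular}{l|c|c}
 & best method returning & best method \\
 & invariant subspaces & of any kind \\ \hline
$e\le n^{1/3}$ & $\tau/e$ & $\tau/e$ \\
$n^{1/3}\le e\le n$ & $\tau/e$ & $\tau/(en)^{1/4}$ \\
$e=n$ & $\tau/n$ & $\tau/\sqrt n$
\end{tabular}
\caption{{\it Largest Tolerable Error $\delta$, up to Absolute Constants.} The upper limit in the middle column is Theorem~\ref{thm:invariant}, and a cut at a random point attains it.}
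\label{table:regimes}
\end{center}
\end{table}

The lower bound applies to any algorithm whose only access to $A$ is through products and shifted solves with backward error $\delta$, since all of these may be exact for one matrix $A_i$. The upper bound assumes that each processor evaluates its rule exactly on the matrix that it sees. The paper proceeds as follows.
\begin{itemize}
\item Section~\ref{sec:projector} turns an approximate spectral projector and a subspace into an exact cut, and bounds the sensitivity of that cut.
\item Section~\ref{sec:upper} states the slicing method and proves Part~1.
\item Section~\ref{sec:lower} proves Part~2.
\item Section~\ref{sec:consequences} treats many slices, methods that return invariant subspaces, and limited communication.
\end{itemize}

\section{An Exact Cut from an Approximate Spectral Projector}
\label{sec:projector}

In this section and the next, we scale so that $\tau=1$.

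\subsection{Construction}

Fix a smooth nondecreasing function $\alpha$ that equals $0$ on $(-\infty,-1]$, equals $\pi/2$ on $[1,\infty)$, and takes values in $[\pi/8,3\pi/8]$ on $[-1/2,1/2]$. For a Hermitian matrix $X$, define the commuting positive semidefinite matrices
\[
a=\cos\alpha(X),\qquad b=\sin\alpha(X),\qquad \rho=a^2,\qquad \psi=ab .
\]
Then $a^2+b^2=I$ and $\psi^2=\rho-\rho^2$. The matrix $\rho$ is an approximate spectral projector for the negative half-line.

A smooth function $f$ with compactly supported derivative satisfies $\norm{f(X)-f(X')}\le C_f\norm{X-X'}$. This follows from the Fourier representation of $f'$ and the bound $\norm{\exp(itX)-\exp(itX')}\le|t|\,\norm{X-X'}$. Hence there is a constant $C_0$ such that, with primes marking the matrices formed from $X'$,
\begin{equation}
\label{eqn:oplip}
\norm{a-a'},\ \norm{b-b'},\ \norm{\rho-\rho'},\ \norm{\psi-\psi'}\ \le\ C_0\norm{X-X'} .
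\end{equation}

Let $\cR$ be a subspace of $\F^n$ with orthogonal projector $R$. Define
\begin{equation}
\label{eqn:cut}
K=\rho+R-I,\qquad \Pi(X,\cR)=\rho+\psi K^{-1}\psi .
\end{equation}
To measure how well this formula is conditioned, fix $p,q\in(0,1]$ and put
\[
\Gamma(X,\cR)=\min\left\{
\inf_{0\ne x\in\cR}\frac{\norm{(b+qI)^{-1}ax}}{p\norm{x}},\quad
\inf_{0\ne y\perp\cR}\frac{\norm{(a+pI)^{-1}by}}{q\norm{y}}\right\}.
\]
An infimum over the empty set is $+\infty$.

\begin{theorem}
\label{thm:exact}
If $\Gamma=\Gamma(X,\cR)>0$, then $K$ is invertible, $\Pi=\Pi(X,\cR)$ is a cut of $X$, and
\begin{equation}
\label{eqn:halves}
\norm{K^{-1}\psi\,\Pi}\le\frac1{p\Gamma},\qquad
\norm{K^{-1}\psi\,(I-\Pi)}\le\frac1{q\Gamma}.
\end{equation}
\end{theorem}
\begin{proof}
For $x\in\cR$ and $y\perp\cR$, we have $K(x+y)=a^2x-b^2y$. If this vector is zero, then
\[
0=y^*x=y^*(a^2x)+(b^2y)^*x=\norm{by}^2+\norm{ax}^2 ,
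\]
and $\Gamma>0$ forces $x=y=0$. So $K$ is invertible.

The matrix $\Pi$ is Hermitian. Since $\psi^2=\rho-\rho^2$ and $\psi$ commutes with $\rho$,
\begin{eqnarray*}
\Pi^2-\Pi&=&\psi K^{-1}\big[-K^2+K\rho+\rho K+\rho-\rho^2-K\big]K^{-1}\psi\\
&=&\psi K^{-1}\big[(\rho-K)-(\rho-K)^2\big]K^{-1}\psi .
\end{eqnarray*}
This vanishes because $\rho-K=I-R$ is a projector. On eigenvectors of $X$ with eigenvalue at most $-1$, we have $\rho=1$ and $\psi=0$. On those with eigenvalue at least $1$, we have $\rho=\psi=0$. Hence $\Pi$ is a cut.

Finally, take any $u$ and write $K^{-1}\psi u=x+y$ with $x\in\cR$ and $y\perp\cR$. Then $abu=a^2x-b^2y$ and $\Pi u=a^2u+ab(x+y)$. Substitution gives
\begin{equation}
\label{eqn:graph}
b\,\Pi u=ax,\qquad a\,(I-\Pi)u=-by .
\end{equation}
Therefore $p\Gamma\norm x\le\norm{(b+qI)^{-1}b\,\Pi u}\le\norm{\Pi u}$, and likewise $q\Gamma\norm y\le\norm{(I-\Pi)u}$. If $u$ is in the range of $\Pi$, then $y=0$. If $u$ is in its kernel, then $x=0$. This proves (\ref{eqn:halves}).
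\end{proof}

Equation (\ref{eqn:graph}) identifies the cut. When $b$ is invertible, the range of $\Pi$ is $b^{-1}a\,\cR$. This is the subspace that one step of subspace iteration produces from $\cR$ with the accelerator $\cot\alpha(X)$. Formula (\ref{eqn:cut}) expresses its projector through bounded filters, and remains valid where the accelerator is infinite.

\subsection{Sensitivity}

\begin{theorem}
\label{thm:sensitivity}
Let $\norm{X-X'}\le\delta$, $\Gamma=\Gamma(X,\cR)$ and $\Gamma'=\Gamma(X',\cR)$. Then
\[
|\log(1+\Gamma)-\log(1+\Gamma')|\le C_0\delta/(pq).
\]
If $\Gamma\ge1$ and $\Gamma'\ge1$, then also
\[
\norm{\Pi(X,\cR)-\Pi(X',\cR)}\le4C_0\delta/(pq).
\]
\end{theorem}
\begin{proof}
Put $z=C_0\delta/(pq)$. By (\ref{eqn:oplip}), $\norm{(b+qI)^{-1}(b'+qI)}\le1+C_0\delta/q$, so
\[
\norm{(b+qI)^{-1}ax}\le(1+C_0\delta/q)\,\norm{(b'+qI)^{-1}a'x}+(C_0\delta/q)\,\norm x .
\]
The same holds with $(a,p)$ and $(b,q)$ interchanged. Hence $1+\Gamma\le(1+z)(1+\Gamma')$. The first claim follows by symmetry between $X$ and $X'$.

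For the second claim, let $\Delta_\rho=\rho'-\rho=K'-K$ and $\Delta_\psi=\psi'-\psi$. Then
\[
\Pi'-\Pi=\Delta_\rho+\Delta_\psi K^{-1}\psi+\psi'K'^{-1}\Delta_\psi-\psi'K'^{-1}\Delta_\rho K^{-1}\psi .
\]
Multiply by $I-\Pi'$ on the left and by $\Pi$ on the right. Using (\ref{eqn:halves}) for both matrices,
\[
\norm{(I-\Pi')\Pi}\le C_0\delta\,(1+1/p)(1+1/q)\le4z .
\]
The same bound holds for $\norm{(I-\Pi)\Pi'}$, and $\norm{\Pi-\Pi'}$ is the larger of these two norms.
\end{proof}

\subsection{Random subspaces}

We now show that $\Gamma$ is large for a random $\cR$ of the right dimension, provided that the overlap contains many eigenvalues. A Gaussian matrix has independent standard normal entries over $\F$.

\begin{lemma}
\label{lem:section}
Let $H$ be an $n\times n$ positive semidefinite matrix, and let $s,k$ be positive integers with $\tr(I+H)^{-1}+2s\le k\le n$. With probability at least $1-Cn\exp(-cs)$, every vector $y$ in a uniformly random subspace of codimension $k$ satisfies
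\[
y^*Hy\ge c\,(s/k)\,\norm y^2 .
\]
\end{lemma}
\begin{proof}
We may assume that $H$ is diagonal and that $s$ exceeds a large constant. For an $\epsilon>0$ chosen below, let $W=(H+\epsilon I)^{-1}$, with diagonal entries $w_i$. Then $\sum_iw_i/(1+w_i)\le k-2s$. Realize the subspace as $\ker G^*\cap\ker G_1^*$, where $G$ and $G_1$ are independent Gaussian matrices with $k-s$ and $s$ columns.

Let $g_i^*$ be the rows of $G$, and put
\[
M=sI+\sum_iw_ig_ig_i^*,\quad M_i=M-w_ig_ig_i^*,\quad
t=\tr M^{-1},\quad t_i=g_i^*M_i^{-1}g_i .
\]
The matrix $M_i^{-1}$ is independent of $g_i$ and has norm at most $1/s$. By interlacing, its trace lies in $[t,t+1/s]$. Bernstein's inequality~\cite{vershynin} gives $|t_i-\tr M_i^{-1}|\le\frac12\tr M_i^{-1}+\frac1{32}$ except with probability $2\exp(-cs)$. So, except with probability $2n\exp(-cs)$,
\[
\tfrac12t-\tfrac1{32}\le t_i\le\tfrac32t+\tfrac1{16}\qquad\hbox{for all $i$.}
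\]
Taking the trace of $M^{-1}(M-sI)$ and using the Sherman--Morrison formula,
\[
k-s-st=\sum_i\frac{w_it_i}{1+w_it_i}.
\]
If $t\le1/2$, then every $t_i\le1$, so the right side is at most $k-2s$. This gives $t\ge1$, a contradiction. Hence $t>1/2$, and every $t_i\ge1/5$.

Let $N=(W^{-1}+GG^*/s)^{-1}=W-WGM^{-1}G^*W$. Its diagonal entries are $w_i/(1+w_it_i)\le5w_i/(1+w_i)$, so $\tr N\le5k$. For $y\in\ker G^*$,
\[
y^*N^{-1}y=y^*(H+\epsilon I)y .
\]

Now condition on $G$. Let $\ell=\lfloor c_0s\rfloor$ for a small absolute constant $c_0$. Split $y=y_1+y_2$, where $y_1$ lies in the span of the $\ell$ leading eigenvectors of $N$. Let $N_2$ be the part of $N$ on the orthogonal complement, so that $\norm{N_2}\le\tr N/(\ell+1)\le Ck/s$. By the standard bounds for Gaussian matrices~\cite{hmt,vershynin}, except with probability $C\exp(-cs)$, we have $\norm{G_1^*y_1}\ge\frac12\sqrt s\,\norm{y_1}$ for all such $y_1$, and
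\[
\norm{G_1^*N_2^{1/2}}^2\le C\,(s\norm{N_2}+\tr N_2)\le Ck .
\]
If $G_1^*y=0$, it follows that
\[
\norm{y_2}^2\le\norm{N_2}\;y^*N^{-1}y,\qquad
\tfrac s4\norm{y_1}^2\le\norm{G_1^*y_2}^2\le Ck\;y^*N^{-1}y .
\]
Thus $\norm y^2\le C_2(k/s)\,y^*(H+\epsilon I)y$ on the subspace, with $C_2$ independent of $\epsilon$. The choice $\epsilon=s/(2C_2k)$ completes the proof.
\end{proof}

From now on, whenever $m=(en)^{1/4}$ is less than $e$, we take
\begin{equation}
\label{eqn:pq}
p=\sqrt{m/n},\qquad q=\sqrt{m/e},\qquad\hbox{so that}\quad pq=1/m .
\end{equation}

\begin{theorem}
\label{thm:dense}
There is a constant $C_1$ with the following property. Let $m<e$ and $X\in\cM(n,e)$, and suppose that $V=\tr\psi^2\ge C_1m$. Let $\cR$ be uniformly random of dimension $r$, where $|r-\tr\rho|\le2m$. Then $\Gamma(X,\cR)\ge2$ with probability at least $1-Cn\exp(-cm)$.
\end{theorem}
\begin{proof}
For scalars $a,b\ge0$ with $a^2+b^2=1$,
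\begin{equation}
\label{eqn:scalar}
\frac{(a+p)^2}{(a+p)^2+4b^2}\le\frac{a^2+p^2}{1+b^2+p^2}\le a^2-\tfrac12a^2b^2+p^2 .
\end{equation}
Let $s=\lfloor V/8\rfloor$ and $C_1\ge12$. For $H=4b^2(a+pI)^{-2}$, inequality (\ref{eqn:scalar}) and $np^2=m$ give
\[
\tr(I+H)^{-1}\le\tr\rho-V/2+m\le r-2s .
\]
Apply Lemma~\ref{lem:section} to $\cR^\perp$, whose codimension is $r\le e+2m\le3e$. It shows that
\[
\norm{(a+pI)^{-1}by}^2\ge c\,(V/e)\,\norm y^2\ge cC_1q^2\norm y^2\qquad\hbox{for all $y\perp\cR$.}
\]

Next take $H=4a^2(b+qI)^{-2}$. An eigenvalue of $X$ at which $a=0$ contributes exactly $1=b^2$ to $\tr(I+H)^{-1}$. There are at most $e$ other eigenvalues, and for these we use (\ref{eqn:scalar}) with $(a,b,p)$ replaced by $(b,a,q)$. Since $eq^2=m$,
\[
\tr(I+H)^{-1}\le n-\tr\rho-V/2+m\le n-r-2s .
\]
Lemma~\ref{lem:section}, applied to $\cR$, shows that
\[
\norm{(b+qI)^{-1}ax}^2\ge c\,(V/n)\,\norm x^2\ge cC_1p^2\norm x^2\qquad\hbox{for all $x\in\cR$.}
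\]
The constant $c$ does not depend on $C_1$, so we may choose $C_1$ with $cC_1\ge4$.
\end{proof}

\section{Robust Slicing with a Shared Seed}
\label{sec:upper}

Theorem~\ref{thm:dense} covers a dense spectrum, and a cut at a random point covers a sparse one. The processors must still agree on which case holds and on the dimension $r$. Random thresholds make both decisions. The seed consists of an $n\times n$ Gaussian matrix $\Omega$ and three uniform random numbers $\theta_1\in[0,1]$, $\theta_2\in[1,2]$ and $\zeta\in[-1/4,1/4]$, all independent.

\begin{algorithm}[h!]
{\it Algorithm Cut} (input $X$; overlap $\tau=1$; $m=(en)^{1/4}$)
\begin{algorithmic}[1]
\State If $e\le m$, return $P_X((-\infty,\zeta))$.
\State Set $j\gets\lfloor\theta_1+\tr\rho(X)/m\rfloor$ and $r\gets\min\{n,\lfloor jm\rfloor\}$.
\State Let $\cR$ be the span of the first $r$ columns of $\Omega$.
\State If $\Gamma(X,\cR)\ge\theta_2$, return $\Pi(X,\cR)$.
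\State Otherwise, return $P_X((-\infty,\zeta))$.
\end{algorithmic}
\end{algorithm}

Let $\Pi_-(X)$ be the output, and let $\Pi_+=I-\Pi_-$. By Theorem~\ref{thm:exact}, the output is always a cut of $X$. The next theorem is therefore Part~1 of Theorem~\ref{thm:main}.

\begin{theorem}
\label{thm:upper}
Algorithm Cut satisfies $\Ex\,\omega(A,\delta)\le C\kappa\delta$ for all $A\in\cM(n,e)$ and $\delta>0$.
\end{theorem}
\begin{proof}
Since $\omega\le1$, we may assume $\delta\le1/4$. Below, $X$ ranges over the ball $\norm{X-A}\le\delta$. As $\omega\le2\sup_X\norm{\Pi_-(X)-\Pi_-(A)}$, it suffices to bound the mean of this supremum.

Consider first the cut at $\zeta$. Let $\nu\le e$ be the number of eigenvalues of $A$ in $[-1/2,1/2]$. The point $\zeta$ is within $\delta$ of an eigenvalue of $A$ with probability at most $4\nu\delta$. Otherwise it lies in a spectral gap of some length $g>2\delta$. The Davis--Kahan $\sin\Theta$ theorem~\cite{davis-kahan} then bounds the change of the projector by $\delta/(g-\delta)\le2\delta/g$. If the gap is unbounded, there is no change. At most $\nu+1$ gaps meet $[-1/4,1/4]$, and a gap of length $g$ contains $\zeta$ with probability at most $2g$. Hence
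\begin{equation}
\label{eqn:sharpcut}
\Ex\,\sup_X\norm{P_X((-\infty,\zeta))-P_A((-\infty,\zeta))}\le8(\nu+1)\delta .
\end{equation}
This proves the theorem when $e\le m$.

Now let $m<e$, so that $\kappa=m$. Only the $e$ smallest eigenvalues of $X$ or $A$ can lie below $1$. Weyl's inequality gives $|\tr\rho(X)-\tr\rho(A)|\le C_0e\delta$. So $r$ is constant on the ball except with probability $2C_0e\delta/m\le2C_0m\delta$, where we used $e\le m^2$.

Let $\cR$ be the subspace selected for $A$. The variable $\log(1+\theta_2)$ has density at most $3$. It lies within $C_0m\delta$ of $\log(1+\Gamma(A,\cR))$ with probability at most $6C_0m\delta$. Outside these two exceptional events, Theorem~\ref{thm:sensitivity} and (\ref{eqn:pq}) show that the test in Step~4 has the same outcome on the whole ball. If the test is passed, the same theorem bounds the change of the output by $4C_0m\delta$.

It remains to bound the contribution of Step~5. Since $\zeta$ is independent of the rest of the seed, (\ref{eqn:sharpcut}) bounds it by
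\[
8(\nu+1)\,\delta\;\Prob\{\Gamma(A,\cR)<2\}.
\]
Let $V=\tr\psi(A)^2$. Each eigenvalue in $[-1/2,1/2]$ contributes at least $1/8$ to $V$. If $V<C_1m$, then $\nu\le8C_1m$, and we are done. If $V\ge C_1m$, condition on $\theta_1$ and note that $|r-\tr\rho(A)|\le m+1\le2m$. By Theorem~\ref{thm:dense}, the contribution is at most $Cn^2\exp(-cm)\,\delta$. This is at most $C\delta$, because $m\ge n^{1/4}$.
\end{proof}

\section{A Lower Bound for Every Slicing Method}
\label{sec:lower}

In this section, we scale so that $\tau=1/2$. Fix the seed, so that the method is deterministic. Call $X$ \emph{regular} if the method succeeds at $(X,\delta')$ for some $\delta'>0$. The regular matrices form an open set. Let $\cZ$ be its complement. Success at $(A,\delta)$ implies
\begin{equation}
\label{eqn:far}
\dist(A,\cZ)\ge\delta ,
\end{equation}
where distance is measured in the $2$-norm.

We construct a compact family of matrices, every rotation of which meets $\cZ$. The family has diameter of order $1$. Nevertheless, any fixed Lipschitz function is nearly constant on a random rotation of it. Applied to $\dist(\cdot,\cZ)$, this will rule out (\ref{eqn:far}) for most matrices with the given spectrum.

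\subsection{The test family}

Here $m$ denotes a positive integer. Write $n=n_-+m+n_+$ with $n_-\ge1$ and $n_+\ge m$. Put $\eta=2/(m+1)$ and $d_j=-1+j\eta$ for $0\le j\le m+1$, and let
\[
D=\operatorname{diag}(-I_{n_-},\,d_1,\ldots,d_m,\,I_{n_+}).
\]
Choose distinct coordinate vectors $f_0,\ldots,f_{2m}$ such that $Df_j=d_jf_j$ for $j\le m$ and $Df_j=f_j$ for $j>m$. Define
\[
E=\spann(f_0,f_{m+1},\ldots,f_{2m}),\qquad E_1=\spann(f_0,f_{m+1}).
\]
For a unit vector $v\in E$ and $t\in[-1,1]$, let
\[
Y(v,t)=D+2f_0f_0^*-(1-t)\,vv^* .
\]
This matrix has eigenvalue $t$ on $v$, is the identity on the orthogonal complement of $v$ in $E$, and agrees with $D$ on $E^\perp$. It depends on $v$ only through the line that $v$ spans. The test family is
\[
\cK=\{Y(v,-1):v\in E\}\ \cup\ \{Y(v,t):v\in E_1,\ -1\le t\le1\}.
\]
The first part is a copy of the projective space $\F P^m$, and it contains $D=Y(f_0,-1)$. The second part is a cone over a projective line in it, since $Y(v,1)$ does not depend on $v$.

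\begin{lemma}
\label{lem:topology}
For every unitary matrix $U$ over $\F$, the set $U\cK U^*$ meets $\cZ$.
\end{lemma}
\begin{proof}
After a change of basis, $U=I$. Suppose that every matrix in $\cK$ is regular. Cover $\cK$ by finitely many open balls, with centers $X_i$ and radii $\delta_i$, such that the method succeeds at each $(X_i,\delta_i)$. Take a subordinate partition of unity $\chi_i$, and set
\[
T(X)=\sum_i\chi_i(X)\,\big(I-\Pi_+(X_i)\big).
\]
This Hermitian matrix is continuous in $X$, and $\norm{T(X)-\Pi_-(X)}\le1/5$. Its eigenvalues are therefore within $1/5$ of $\{0,1\}$. Let $\widetilde\Pi(X)$ be its spectral projector on $(1/2,\infty)$. Then $\widetilde\Pi$ is continuous and $\norm{\widetilde\Pi-\Pi_-}\le2/5$. The ranges of $\widetilde\Pi$ form a vector bundle $\mathcal B$ over $\cK$.

Restrict to $\F P^m$. There $\F^n=\mathcal V_-\oplus\mathcal V_0\oplus\mathcal V_+$, where $\mathcal V_\pm$ are the eigenspaces of $Y(v,-1)$ for $\pm1$, with projectors $P_\pm$, and $\mathcal V_0=\spann(f_1,\ldots,f_m)$ is constant. The definition of success gives
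\[
\norm{\widetilde\Pi P_+}\le\tfrac25+\tfrac15<1,\qquad
\norm{(I-\widetilde\Pi)P_-}\le\tfrac25+\tfrac15+\tfrac15<1 .
\]
By the second inequality, $P_-$ maps $\mathcal B$ onto $\mathcal V_-$. Its kernel is a subbundle $\mathcal S$, and $\mathcal B\cong\mathcal V_-\oplus\mathcal S$. By the first inequality, $\mathcal B\cap\mathcal V_+=0$. So the orthogonal projection of $\mathcal S$ into $\mathcal V_0$ is injective. Hence there is a bundle $\mathcal S'$ such that $\mathcal S\oplus\mathcal S'$ is trivial of rank $m$.

We use Chern classes with coefficients in $\Bbbk=\mathbb Z$ if $\F=\mathbb C$, and Stiefel--Whitney classes with $\Bbbk=\mathbb Z/2$ if $\F=\mathbb R$; see~\cite{milnor-stasheff}. In both cases, the cohomology ring of $\F P^m$ is $\Bbbk[x]/(x^{m+1})$, where $x$ is the first class of the tautological line bundle. By the Whitney formula, the total classes of $\mathcal S$ and $\mathcal S'$ have product $1$. They are polynomials in $x$ whose degrees sum to at most $m$. Their product therefore equals $1$ already in $\Bbbk[x]$, so both are equal to $1$.

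The bundle $\mathcal V_-$ is the sum of a constant space and the tautological line $\spann(v)$. Thus the first class of $\mathcal B$ is $x$, and its restriction to the projective line of $E_1$ is nonzero. But the cone contracts this line to a point inside $\cK$, so $\mathcal B$ is trivial over it. This is a contradiction.
\end{proof}

\subsection{Lipschitz functions on a random rotation of the family}

We need a standard chaining bound. Let $(Z_v)$ be a continuous random process on the unit sphere of $\mathbb R^d$. If $k\ge2d$ and $\norm{Z_v-Z_w}_{L^k}\le B\norm{v-w}$ for all $v,w$, then
\begin{equation}
\label{eqn:chaining}
\Big\|\sup_{v,w}|Z_v-Z_w|\Big\|_{L^k}\le CB .
\end{equation}
To see this, take $2^{-i}$-nets with at most $(3\cdot2^i)^d$ points, and link each point to a nearest point of the previous net. The largest increment over the links of level $i$ has $L^k$ norm at most $(3\cdot2^i)^{1/2}\,2^{1-i}B$. These bounds are summable.

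\begin{lemma}
\label{lem:flat}
Let $h$ be a real function on Hermitian matrices with $|h(X)-h(X')|\le\norm{X-X'}$, and let $U$ be a Haar unitary matrix over $\F$. Then
\[
\Ex\,\sup_{Y\in\cK}\big|h(UYU^*)-h(UDU^*)\big|
\le C\left(\frac1m+\frac m{\sqrt{n_-n_+}}+\frac1{\sqrt{n_+}}\right).
\]
\end{lemma}
\begin{proof}
By mollification, we may assume that $h$ is smooth. Its gradient is a Hermitian matrix of trace norm at most $1$. Write
\[
h_U(Y)=h(UYU^*),\qquad G=U^*\,\nabla h(UDU^*)\,U .
\]
If a unitary matrix $Q$ commutes with $D$, then replacing $U$ by $UQ$ shows that $Q^*GQ$ has the same law as $G$.

Let $Y$ be a fixed matrix with the same eigenvalues as $D$. Let $x,y$ be unit eigenvectors of $Y$ for distinct eigenvalues $d_i,d_j$, where $0\le i,j\le m+1$. Rotate this pair through an angle $\theta$, leaving the rest of $Y$ unchanged, and call the result $Y_\theta$. In terms of the rotated pair,
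\[
\frac{d}{d\theta}Y_\theta=(d_i-d_j)\,(x_\theta y_\theta^*+y_\theta x_\theta^*).
\]
Now $Y_\theta=Q_\theta DQ_\theta^*$ for a fixed unitary matrix $Q_\theta$ that maps $f_i,f_j$ to $x_\theta,y_\theta$, and $UQ_\theta$ is again Haar. So the derivative of $h_U(Y_\theta)$ has the law of $2(d_i-d_j)\operatorname{Re}f_i^*Gf_j$. Minkowski's inequality gives, for $\theta\ge0$ and $k\ge1$,
\begin{equation}
\label{eqn:rotation}
\norm{h_U(Y_\theta)-h_U(Y)}_{L^k}\le2\theta\,|d_i-d_j|\;\norm{f_i^*Gf_j}_{L^k}.
\end{equation}
We apply this three times. We also use that a coordinate of a uniform unit vector in $\F^d$ has $L^k$ norm at most $C\sqrt{k/d}$.

\emph{The projective space.}
By the invariance of $G$, the entry $f_0^*Gf_{m+1}$ has the law of $x^*Gy$. Here $x$ and $y$ are uniform unit vectors in the eigenspaces of $D$ for $-1$ and $1$, and $x,y,G$ are independent. Expand $G$ in its eigenvectors and use the bound on its trace norm. This gives
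\[
\norm{f_0^*Gf_{m+1}}_{L^k}\le Ck/\sqrt{n_-n_+}.
\]
For unit vectors $v,w\in E$, the matrices $Y(v,-1)$ and $Y(w,-1)$ are joined by one rotation with $(i,j)=(0,m+1)$ and $\theta\le\frac\pi2\norm{v-w}$. From (\ref{eqn:rotation}) and (\ref{eqn:chaining}) with $k=4m+4$,
\begin{equation}
\label{eqn:part1}
\Ex\,\sup_{v\in E}|h_U(Y(v,-1))-h_U(D)|\le Cm/\sqrt{n_-n_+}.
\end{equation}

\emph{One ray of the cone.}
For $0\le j\le m$ and unit $v\in E_1$, put
\[
Y_j(v)=Y(v,d_j)-\eta\sum_{i=1}^jf_if_i^* .
\]
In this matrix, $f_1,\ldots,f_j,v$ have the eigenvalues $d_0,\ldots,d_{j-1},d_j$. So $Y_j(v)$ has the same eigenvalues as $D$. Moreover,
\begin{equation}
\label{eqn:near}
\norm{Y(v,t)-Y_j(v)}\le\eta\qquad\hbox{for $d_j\le t\le d_{j+1}$.}
\end{equation}
We have $Y_0(f_0)=D$. The matrix $Y_j(f_0)$ arises from $Y_{j-1}(f_0)$ by rotating the pair $f_0,f_j$, whose eigenvalues are $d_{j-1},d_j$, through $\pi/2$. The absolute values along a superdiagonal of $G$ sum to at most its trace norm. Hence (\ref{eqn:rotation}) with $k=1$ gives
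\begin{equation}
\label{eqn:part2}
\Ex\,\max_j|h_U(Y_j(f_0))-h_U(D)|\le\pi\eta\;\Ex\sum_{j=1}^m|f_{j-1}^*Gf_j|\le\pi\eta .
\end{equation}

\emph{The cross sections of the cone.}
Let $O_j=\sup_{v\in E_1}|h_U(Y_j(v))-h_U(Y_j(f_0))|$. Changing $v$ rotates a pair with eigenvalues $d_j$ and $1$. Invariance of $G$ under the unitary matrices of the eigenspace for $1$ gives
\[
\Ex|f_j^*Gf_{m+1}|^8\le Cn_+^{-4}\,\Ex\norm{Gf_j}^8 .
\]
By (\ref{eqn:rotation}) and (\ref{eqn:chaining}) with $k=8$, a bound of the same form holds for $\Ex\,O_j^8$. Since $\sum_j\norm{Gf_j}^8\le\norm G_F^8\le1$,
\begin{equation}
\label{eqn:part3}
\Ex\,\max_jO_j\le\Big(\sum_j\Ex\,O_j^8\Big)^{1/8}\le C/\sqrt{n_+}.
\end{equation}
Adding the bounds (\ref{eqn:part1})--(\ref{eqn:part3}) completes the proof.
\end{proof}

\subsection{The threshold}

The first two terms in Lemma~\ref{lem:flat} correspond to the two branches of Algorithm Cut. Balancing them gives the lower bound.

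\begin{theorem}
\label{thm:lower}
For each $n$ and $e$, there is a random matrix $A\in\cM(n,e)$ with nonrandom eigenvalues and the following property. For every deterministic slicing method and every $\delta\ge C/\kappa$, the method succeeds at $(A,\delta)$ with probability at most $\exp(-cn\delta^2)$.
\end{theorem}
\begin{proof}
Suppose first that $\kappa<8$. By the choice of $C$, we may assume $\delta\ge\tau$. Take $A=\operatorname{diag}(0,3\tau,\ldots,3\tau)$ and $A_\pm=A\pm\tau uu^*$, where $u$ is the first coordinate vector. Success would give $\norm{\Pi_-(A_+)u}\le1/5$, $\norm{\Pi_+(A_-)u}\le1/5$ and $\norm{\Pi_-(A_+)+\Pi_+(A_-)-I}\le1/5$. Together these imply $\norm u\le3/5$, so the method fails.

Now let $\kappa\ge8$. Take $m=\lfloor\kappa/4\rfloor$, $n_-=\lfloor e/4\rfloor$ and $A=UDU^*$ with $U$ Haar. Then $n_+\ge n/2\ge m$. Exactly $n_-+m\le e$ eigenvalues lie below $2\tau=1$, so $A\in\cM(n,e)$. Since $\kappa^2\le\sqrt{en}\le n$, each of the three terms in Lemma~\ref{lem:flat} is at most $8/\kappa$.

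The function $h=\dist(\cdot,\cZ)$ is $1$-Lipschitz. By Lemma~\ref{lem:topology}, it vanishes somewhere on $U\cK U^*$ for every $U$. Lemma~\ref{lem:flat} therefore gives
\[
\Ex\,\dist(A,\cZ)\le C_3/\kappa .
\]

The map $U\mapsto h(UDU^*)$ is $2$-Lipschitz in the Frobenius norm. Since $D$ is diagonal, we may take $\det U=1$ without changing the law of $A$. On $SO(n)$ and $SU(n)$ with $n\ge3$, an $L$-Lipschitz function exceeds its mean by $t$ with probability at most $\exp(-cnt^2/L^2)$; see~\cite[Chapter~5]{meckes}. Here $n\ge\kappa^2\ge64$. So for $\delta\ge2C_3/\kappa$, the event (\ref{eqn:far}) has probability at most $\exp(-cn\delta^2)$.
\end{proof}

For a randomized method, apply Theorem~\ref{thm:lower} to each value of the seed and average. Some fixed $A$ then has success probability at most $\exp(-cn\delta^2)$. Undoing the scaling proves Part~2 of Theorem~\ref{thm:main}.

\section{Consequences for Multiple Search Intervals}
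\label{sec:consequences}

We return to a general overlap $\tau$.

\subsection{Many slices}

Let $\beta_1<\cdots<\beta_{J-1}$ be break points at least $2\tau$ apart. Suppose that $A$ has at most $e$ eigenvalues below $\beta_{J-1}+2\tau$. Let $\Pi_j(X)$ be the output of Algorithm Cut on $(X-\beta_jI)/\tau$, and put $\Pi_0=0$ and $\Pi_J=I$. Because the overlaps are disjoint, $\Pi_{j-1}(X)\le\Pi_j(X)$.

Processor $j$ sees a Hermitian matrix $A_j$ with $\norm{A_j-A}\le\delta$. It applies the Rayleigh--Ritz procedure to $A_j$ on the range of $\Pi_j(A_j)-\Pi_{j-1}(A_j)$. This yields orthonormal Ritz vectors $Q_j$ and a diagonal matrix $\Theta_j$ of Ritz values.

\begin{theorem}
\label{thm:many}
Every slice satisfies $\norm{AQ_j-Q_j\Theta_j}\le\tau+\delta$. Let $0<\epsilon<1$. With probability at least $1-CJ\kappa\delta/(\tau\epsilon)$, simultaneously for all choices of the $A_j$, the matrix $Q=[Q_1,\ldots,Q_J]$ is square and $\norm{Q^*Q-I}\le\epsilon$.
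\end{theorem}
\begin{proof}
Decompose $\F^n$ into the spectral subspaces of $A_j$ for the open overlaps and for the closed intervals that remain. The projector $S=Q_jQ_j^*$ is block diagonal in this decomposition, and it equals $0$ or $I$ on each block of the second kind. On the overlap at $\beta_i$, the matrix $(I-S)A_jS=(I-S)(A_j-\beta_iI)S$ has norm at most $\tau$. This proves the residual bound.

Next,
\[
QQ^*-I=\sum_{j=1}^{J-1}\big(\Pi_j(A_j)-\Pi_j(A_{j+1})\big).
\]
By Theorem~\ref{thm:upper} and Markov's inequality, the losses at the break points sum to at most $\epsilon$ with the stated probability. The two projectors in each difference then have equal rank. So $Q$ has $n$ columns, and $\norm{Q^*Q-I}=\norm{QQ^*-I}\le\epsilon$.
\end{proof}

The term $\tau$ in the residual comes only from the overlaps. Every eigenvector of $A_j$ whose eigenvalue lies in $[\beta_{j-1}+\tau,\beta_j-\tau]$ is contained in slice $j$ exactly.

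\subsection{Methods that return invariant subspaces}

Suppose that a processor converges its eigenvectors fully and then selects some of them. Its projector then commutes with the matrix that it sees. This covers selection by Ritz values, cuts at the largest gap, and the assignment of whole clusters to one side as proposed in~\cite{tang-polizzi}.

\begin{theorem}
\label{thm:invariant}
Let $e\ge2$ and $\delta\ge2\tau/(e-1)$. There is a matrix $A\in\cM(n,e)$ such that no method for which $\Pi_-(X)$ always commutes with $X$ succeeds at $(A,\delta)$, for any value of the seed.
\end{theorem}
\begin{proof}
Let $A$ have $e$ simple eigenvalues equally spaced from $-\tau$ to $\tau$, with unit eigenvectors $x_1,\ldots,x_e$, and let its other eigenvalues be $3\tau$. Each $\Pi_-(A)x_i$ is $x_i$ or $0$. Success forces $\Pi_-(A)x_1=x_1$ and $\Pi_-(A)x_e=0$. So there is an $i$ with $\Pi_-(A)x_i=x_i$ and $\Pi_-(A)x_{i+1}=0$.

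Rotate this pair of eigenvectors through $\pi/4$ to obtain a matrix $X$ with $\norm{X-A}\le\delta$. The rotated vectors are eigenvectors of $\Pi_-(X)$, so $x_i^*\Pi_-(X)x_i=x_{i+1}^*\Pi_-(X)x_{i+1}$. Hence $\norm{\Pi_-(X)-\Pi_-(A)}\ge1/2$. But success puts both projectors within $1/5$ of $I-\Pi_+(A)$.
\end{proof}

By (\ref{eqn:sharpcut}), a cut at a random point attains the order $\tau/e$. Theorem~\ref{thm:main} shows that for $n\ge e^3$ no other method does better by more than a constant factor. This includes the case of a fixed number of eigenvalues on an increasingly fine discretization.

\subsection{Limited communication}

The matrices in Theorem~\ref{thm:lower} have fixed eigenvalues, so exact eigenvalues and eigenvalue counts cannot help the processors. Short messages of any other kind cannot help much either.

\begin{theorem}
\label{thm:advice}
Suppose that a coordinator who knows $A$ and the seed exactly sends the same $S$-bit message to both processors, and that their maps $\Pi_\pm$ depend on it. If $\delta\ge C\tau/\kappa$ and the method succeeds at $(A,\delta)$ with probability at least $1/2$ for every $A\in\cM(n,e)$, then $S\ge cn\delta^2/\tau^2-1$.
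\end{theorem}
\begin{proof}
For a fixed seed, each of the $2^S$ messages defines a deterministic method. By Theorem~\ref{thm:lower} and a union bound, the success probability on the random matrix of that theorem is at most $2^S\exp(-cn\delta^2/\tau^2)$.
\end{proof}

For fixed $e$ and $\delta/\tau$ above the threshold, the message must therefore grow linearly with the length of an eigenvector.

\section{Conclusions}

With a shared seed and worst-case normwise errors, spectrum slicing without communication tolerates errors of order $\tau/\min\{e,(en)^{1/4}\}$, and no larger. Below this level, orthogonality across intervals can be guaranteed with high probability and without any spectral gap. Above it, every method fails on some matrices. In this model, this answers the question raised in~\cite{kramer}. It also shows when selecting converged eigenvectors is the best strategy, and when it is better to keep the span of a shared filtered block.

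Several questions remain open.
\begin{itemize}
\item We have not analyzed the cost of Algorithm Cut or its evaluation in floating-point arithmetic. Its random block has about as many columns as there are eigenvalues below the break point.
\item The hard matrices in the lower bound are dense, and the errors may depend on the seed. Structured matrices, or errors independent of the seed, may allow a larger threshold.
\item The lower bound identifies the threshold and the best factor valid for all $\delta$. It does not rule out a smaller loss for a method tailored to one fixed $\delta$ below the threshold.
\item The factor $J$ in Theorem~\ref{thm:many} comes from adding the losses at the break points, and we do not claim that it is optimal.
\end{itemize}

\end{document}
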